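\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathcal G}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title[A PL inequality for the jump-modified particle system]{A Dimension-Free Polyak--\L{}ojasiewicz Inequality for the Jump-Modified MMD Particle System}
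\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study $N$ equally weighted particles in $\R^d$ that lower their maximum mean discrepancy from a target by jumping one at a time, for the energy kernels $K(z)=-|z|^q$. For $0<q\le1$, we prove a Polyak--\L{}ojasiewicz inequality for all configurations and all targets with a finite $q$-th moment, with a constant depending only on $q$. Its error floor is the optimal quantization error of the given target, maximized over particle numbers between $N$ and $2N$, times $\min\{d,\log N\}^{q/2}$; one more factor $\log N$ appears when $q=1$. An energy-monotone scheme reaches this floor after $O(N\log N)$ samples from the target, and the jump-modified particle flow of Desai, Liu, Roplekar, and Rosenzweig reaches it almost surely in the long-time limit at fixed $N$. The factor in the inequality is sharp for $q<1$. The range of exponents is also sharp: for $1<q<2$, both dynamics can be trapped a power of $N$ above the optimum. Finally, we show that the mean-field limit of the particle flow holds at the Monte Carlo rate in every dimension.
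\end{abstract}
\maketitle

\section{Introduction}

Particle methods based on maximum mean discrepancy (MMD) aim to represent a probability distribution by a finite point set more accurately than independent sampling does \cite{AKSG,MJ}. Optimal point sets can be much better than random ones \cite{CFFM}. The particle energy is not convex, however, and it is not clear that a descent method finds a configuration of comparable quality.

For the energy kernels $K(z)=-|z|^q$, $0<q<2$, Desai, Liu, Roplekar, and Rosenzweig \cite{DLRR} added energy-decreasing jumps to the Wasserstein gradient flow. They proved that the resulting particle system approaches the target when time and particle number both tend to infinity. Their results leave open how accurate the system becomes at fixed $N$. They also ask for a \L{}ojasiewicz-type inequality for the continuum flow, and for a discrete-time algorithm that respects the energy.

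We prove an inequality of this type directly for the particle system. For $q\le1$, moving one particle to a random sample of the target removes on average a fraction $c_q/N$ of the energy, until the configuration is within logarithmic factors of the optimal quantization error for that target. The target may be singular, disconnected, or heavy-tailed, and $c_q$ does not depend on it or on the dimension. The classical energy distance, $q=1$, turns out to be the last exponent with this property.

\subsection{Energy MMD and empirical quantization}
Let $\mathcal P_q(\R^d)$ be the set of probability measures with a finite $q$-th moment. For signed measures $\sigma,\tau$ of total mass zero whose variations have finite $q$-th moments, put
\begin{equation}
 \langle\sigma,\tau\rangle=\frac12\iint K(x-y)\,d\sigma(x)\,d\tau(y),
 \qquad \|\sigma\|^2=\langle\sigma,\sigma\rangle .
\end{equation}
This is an inner product, $\|\delta_x-\delta_y\|^2=|x-y|^q$, and $\MMD_q(\rho,\mu)=\|\rho-\mu\|$. Fix a target $\mu\in\mathcal P_q(\R^d)$. For $X=(x_1,\dots,x_N)\in(\R^d)^N$, repetitions being allowed, write
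\begin{equation}
 \rho_X=\frac1N\sum_{i=1}^N\delta_{x_i},\qquad
 E(X)=\MMD_q(\rho_X,\mu)^2,\qquad f_X=K*(\rho_X-\mu).
\end{equation}
We compare configurations with the optimal quantization errors
\begin{equation}
 e_M=\inf_{Y\in(\R^d)^M}\MMD_q(\rho_Y,\mu),\qquad
 \bar e_N=\max_{N\le M<2N}e_M .
\end{equation}
The maximum removes arithmetic coincidences, such as a target that is itself an $N$-point empirical measure. Remark~\ref{rem:resonance} shows that it cannot be omitted. It costs only a constant when $e_N$ behaves like a power of $N$. For example, $e_N\asymp\bar e_N\asymp N^{-(1+q/\beta)/2}$ if $\mu$ is Ahlfors regular of exponent $\beta$ with compact connected support \cite[Theorem~1.1]{CFFM}.

\subsection{Single-particle jumps}
Replacing $x_i$ by $y$ changes $E$ by exactly $N^{-1}(f_X(y)-f_X(x_i))+N^{-2}|x_i-y|^q$. As in \cite{DLRR}, we therefore set
\begin{equation}
 \zeta_i(X,y)=\Bigl[f_X(x_i)-f_X(y)-\frac{|x_i-y|^q}{N}\Bigr]_+ .
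\end{equation}
A move with $\zeta_i(X,y)>0$ lowers the energy by $\zeta_i(X,y)/N$. We call $X$ \emph{jump-stable} if $\zeta_i(X,y)=0$ for all $i$ and all $y\in\R^d$. The dissipation available from destinations sampled from the target is
\begin{equation}
 \G(X)=\int\max_{1\le i\le N}\zeta_i(X,y)\,d\mu(y).
\end{equation}
It vanishes on jump-stable configurations.

We consider two evolutions. In the \emph{sampled jump scheme} $(X^n)_{n\ge0}$, each step draws a fresh sample $\xi$ from $\mu$, selects the first index maximizing $\zeta_i(X^n,\xi)$, and moves that particle to $\xi$ if the maximum is positive. If the values $f_X(x_i)$ are stored, a step requires one evaluation of $K*\mu$ and $O(N)$ distances. The energy never increases, and
\begin{equation}\label{eq:step}
 \EE\bigl[E(X^{n+1})\mid X^n\bigr]=E(X^n)-\G(X^n)/N .
\end{equation}

In the \emph{jump-modified particle flow} $(X(t))_{t\ge0}$ of \cite{DLRR}, the particles solve
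\begin{equation}
 \dot x_i=-\frac1N\sum_{j\ne i}\nabla K(x_i-x_j)+\nabla K*\mu(x_i),
\end{equation}
and particle $i$ jumps to $y$ at rate $\lambda(x_i)\zeta_i(X,y)\kappa(y-x_i)\,dy$. The following hypotheses are used only in statements about this flow.

\begin{assumption}\label{ass}
We have $d+q\ge2$ and $r\ge\max\{1,q\}$. The target belongs to $\mathcal P_r\cap L^p$, where $p>d/(d+q-2)$, or $p=\infty$ if $d=q=1$. The proposal $\kappa$ is a probability density in $\mathcal P_{r+1}$ with full support, and $\lambda$ is bounded, Lipschitz, and everywhere positive. The initial configuration has distinct points, has a finite $r$-th moment, and is independent of the driving noise.
\end{assumption}

Under this assumption the flow exists globally, has finitely many jumps in bounded time, and has nonincreasing energy along almost every path \cite[Theorem~1.5 and Proposition~4.3]{DLRR}.

\subsection{Main results}
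For $N\ge3$ and $0<q\le1$, define
\begin{equation}
 L=\min\{d,\log N\},\qquad
 \ell=\begin{cases}1,&q<1,\\ \log N,&q=1,\end{cases}
 \qquad \Lambda=L^{q/2}\ell .
\end{equation}

\begin{theorem}[Polyak--\L{}ojasiewicz inequality]\label{thm:PL}
Let $0<q\le1$. There is $C_q<\infty$, depending only on $q$, such that for every $d\ge1$, $N\ge3$, $\mu\in\mathcal P_q(\R^d)$, and $X\in(\R^d)^N$,
\begin{equation}\label{eq:PL}
 E(X)\le C_q\bigl(\G(X)+\Lambda^2\bar e_N^{\,2}\bigr).
\end{equation}
\end{theorem}

The condition $\G(X)=0$ bounds $2NE(X)$ by the cost of transporting $\rho_X$ to $\mu$, with cost function $|x-y|^q$. To close this estimate one needs the reverse comparison, and general bounds of transport cost by MMD have exponents that deteriorate with the dimension. We show that the reverse comparison is linear, up to an additive error, when one of the two measures is a near-optimal quantizer. Its constant is governed by the number of cells that this quantizer occupies in a random partition. That number is in turn bounded by $\bar e_N$, because each occupied cell forces a rounding error for a positive proportion of the particle numbers $M\in[N,2N)$.

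\begin{corollary}[Convergence to the quantization floor]\label{cor:dynamics}
Under the hypotheses of Theorem~\ref{thm:PL}, the following hold with constants depending only on $q$.
\begin{enumerate}
\item[(i)] For every initial configuration, the sampled jump scheme satisfies
\begin{equation}\label{eq:scheme}
 \EE\,E(X^n)\le e^{-c_qn/N}E(X^0)+C_q\Lambda^2\bar e_N^{\,2},\qquad n\ge0 .
\end{equation}
If $E(X^0)\le N^2e_1^2$, the first term is at most $\bar e_N^{\,2}$ once $n\ge C_qN\log N$.
\item[(ii)] Under Assumption~\ref{ass}, the jump-modified particle flow satisfies, almost surely,
\begin{equation}
 \lim_{t\to\infty}\MMD_q(\rho_{X(t)},\mu)\le C_q\Lambda\,\bar e_N .
\end{equation}
\end{enumerate}
\end{corollary}

The scheme thus makes one pass through $O(N\log N)$ independent samples and stores $N$ points. It has no step size or bandwidth, and it uses no information about the dimension or regularity of the target.

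Its absorbing configurations are also nearly optimal for a stronger distance. For nonnegative measures of equal mass and $0<R\le\infty$, let
\begin{equation}
 \T_R(\omega,\omega')=\inf_\pi\int\min\{|x-y|,R\}^q\,d\pi(x,y),\qquad \T=\T_\infty,
\end{equation}
where $\pi$ ranges over couplings. Put $w_M=\inf_{Z\in(\R^d)^M}\T(\rho_Z,\mu)$ and $\bar w_N=\max_{N\le M<2N}w_M$.

\begin{corollary}[Comparison with Wasserstein quantization]\label{cor:W}
Under the hypotheses of Theorem~\ref{thm:PL}, every $X$ with $\G(X)=0$ satisfies $\T(\rho_X,\mu)\le C_q\Lambda^2\bar w_N$. Moreover,
\begin{equation}\label{eq:two-sided}
 \bar e_N^{\,2}\le\frac{\bar w_N}{N},\qquad
 \frac{w_N}{N}\le C_q\Lambda^2\bar e_N^{\,2}+\frac{(\diam\supp\mu)^q}{N^2}.
\end{equation}
\end{corollary}

Both the factor $L^{q/2}$ and the restriction $q\le1$ are necessary.

\begin{theorem}[Sharpness]\label{thm:sharp}
\leavevmode
\begin{enumerate}
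\item[(i)] Let $0<q\le1$. There are $c_q,L_q>0$ such that, whenever $L\ge L_q$, some finitely supported target on $\R^d$ and some $X\in(\R^d)^N$ satisfy $\G(X)=0$, $E(X)>0$, and
\begin{equation}
 \MMD_q(\rho_X,\mu)\ge c_qL^{q/2}\bar e_N .
\end{equation}
\item[(ii)] Let $1<q<2$ and $d\ge2$. For every sufficiently large $N$, there are a bounded, compactly supported target density and a compact set $\Omega_*\subset(\R^d)^N$ with nonempty interior such that
\begin{equation}\label{eq:trap}
 \MMD_q(\rho_X,\mu)\ge c_{d,q}N^{(q-1)(2-q)/4}\,\bar e_N\qquad\text{for all }X\in\Omega_* .
\end{equation}
Neither evolution can leave $\Omega_*$, and $\Omega_*$ contains a jump-stable configuration.
\end{enumerate}
\end{theorem}

Our last result concerns finite times and all exponents. Let $\rho_t$ be the solution, constructed in \cite[Theorem~1.2]{DLRR}, of
\begin{equation}
 \partial_t\rho_t=\nabla\cdot(\rho_t\nabla f_{\rho_t})+J(\rho_t),\qquad f_\rho=K*(\rho-\mu),
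\end{equation}
where $J(\rho)$ sends mass from $x$ to $y$ at rate $\lambda(x)[f_\rho(x)-f_\rho(y)]_+\kappa(y-x)\,dy$. For $d\ge3$, the mean-field estimate in \cite[Corollary~1.7]{DLRR} gives an MMD error of order $N^{-r/(d(r+1))}$. We remove the dimension from this rate.

\begin{theorem}[Mean-field limit at the Monte Carlo rate]\label{thm:MF}
Let $0<q<2$, let Assumption~\ref{ass} hold, and let the initial particles be independent with common law $\rho_0\in\mathcal P_r\cap L^p$. For every $T>0$, there is $C_T$, independent of $N\ge2$, such that
\begin{equation}
 \sup_{0\le t\le T}\EE\bigl[\MMD_q(\rho_{X(t)},\rho_t)^2\bigr]\le C_T/N .
\end{equation}
\end{theorem}

The order $N^{-1}$ is attained at $t=0$. Here the constant may depend on the dimension and the data.

\subsection{Prior and related work}
The acceptance factor $\zeta_i$, the particle flow, and the idea of pairing the first variation with $\rho-\mu$ at a state without jumps come from \cite{DLRR}. Theorem~\ref{thm:PL} is a quantitative finite-particle counterpart of the rigidity theorem proved there. For pure transport, Rosenzweig, Slep\v{c}ev, and Wang \cite{RSW} prove convergence to the critical set at fixed $N$, exhibit saddle equilibria, and show that a global Polyak--\L{}ojasiewicz inequality fails for the continuum flow.

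Minimizers of the particle energy for $q=1$ are the support points of Mak and Joseph \cite{MJ}. Colasanto, Focardi, Fornasier, and Mattesini \cite{CFFM} find the order of $e_N$ for Ahlfors regular targets. Their upper bound comes from stratified sampling, which we use for the first inequality in \eqref{eq:two-sided}. The distance between such existence results and what algorithms deliver is emphasized by Chen, Karvonen, Kanagawa, Briol, and Oates \cite{CKKBO}, who study stationary configurations for differentiable kernels. Logarajah, Knoblauch, and Sharrock \cite{LKS} prove that local minima with free weights are accurate for large $N$, for the Gaussian kernel on the line.

Greedy selection has general error bounds of Monte Carlo order, up to logarithms \cite{TGRO,Pro}. Exchanges of single points are used as a heuristic in \cite{CCDK}. They also form the last stage of kernel thinning \cite{DM}, whose analysis uses only that this stage does not increase the discrepancy. Thinning has bounds better than Monte Carlo, including bounds that adapt to the kernel spectrum \cite{CGSDM}. Those bounds are not comparisons with the optimum for the given target. The classical model for such a comparison is the analysis of local search for $k$-median by Arya et al.\ \cite{AGKMMP}.

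Several of our tools are standard. The random partitions are those of Charikar, Chekuri, Goel, Guha, and Plotkin \cite{CCGGP}; see also \cite{AI}. Kernels arising from random partitions appear in \cite{RR}, and matching along a hierarchy of cells in \cite{Cha,DSS}. The proof of Theorem~\ref{thm:sharp}(i) uses iterated randomized rounding in the manner of \cite{BF,Ban}. Its factor $\sqrt d$ at $q=1$ is related to Ball's estimate for inverses of distance matrices \cite{Ball}. Theorem~\ref{thm:MF} keeps the coupling and the paraproduct splitting \cite{Bony} used in \cite{DLRR}. The new step there is to treat the sampling error as an average in a Hilbert space.

\subsection{Organization of the paper}
Section~\ref{sec:inverse} bounds transport cost by MMD near an optimal quantizer. Section~\ref{sec:PL} proves Theorem~\ref{thm:PL} and its two corollaries. Section~\ref{sec:sharp} constructs the examples of Theorem~\ref{thm:sharp}, and Section~\ref{sec:MF} proves Theorem~\ref{thm:MF}. Section~\ref{sec:conclusion} lists what remains open.

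\section{Random partitions and an inverse inequality}\label{sec:inverse}
In this section and the next, $0<q\le1$, and the constants $c,C$ depend only on $q$. The letter $\sigma$ denotes a signed measure of mass zero whose variation has a finite $q$-th moment. Since $|x-y|^q$ is a metric, $\T$ satisfies the triangle inequality, and
\begin{equation}\label{eq:k}
 k_q(x,y):=\langle\delta_x-\delta_0,\delta_y-\delta_0\rangle
 =\tfrac12\bigl(|x|^q+|y|^q-|x-y|^q\bigr)\in\bigl[0,\min\{|x|,|y|\}^q\bigr].
\end{equation}
Set $[\sigma]_t^2=\iint e^{-|x-y|^2/t^2}\,d\sigma\,d\sigma$. The scaling identity $|z|^q=a_q\int_0^\infty(1-e^{-|z|^2/t^2})t^{q-1}\,dt$, with $a_q>0$, and the positive definiteness of the Gaussian give
\begin{equation}\label{eq:gauss}
 \int_0^\infty[\sigma]_t^2\,t^{q-1}\,dt=\frac2{a_q}\|\sigma\|^2,
 \qquad\Bigl|\int e^{-|x|^2/t^2}\,d\sigma(x)\Bigr|\le[\sigma]_t .
\end{equation}

\subsection{Partition energies}
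We first bound the squared masses that $\sigma$ assigns to the cells of a random partition.

\begin{lemma}\label{lem:partition}
There are random partitions $\Pi_t$ of $\R^d$, $t>0$, into Borel cells of diameter at most $2\sqrt d\,t$, with the following properties. For fixed $t$, the partitions $\Pi_{2^{-k}t}$, $k\ge0$, can be realized so that each refines the preceding one. Two points $x,y$ lie in the same cell of $\Pi_t$ with probability $P(|x-y|/t)$, where
\begin{equation}\label{eq:P}
 1-4r\le P(r)\le e^{-r^2/8}.
\end{equation}
Finally,
\begin{equation}\label{eq:S}
 S_t(\sigma):=\EE\sum_{A\in\Pi_t}\sigma(A)^2=\iint P(|x-y|/t)\,d\sigma(x)\,d\sigma(y).
\end{equation}
\end{lemma}

\begin{proof}
Take a Poisson process on $\R^d\times(0,\infty)$ with Lebesgue intensity, and regard the last coordinate as time. Assign $x\in\R^d$ to the earliest Poisson point located within distance $\sqrt d$ of $x$. This gives a countable partition with cells of diameter at most $2\sqrt d$. If $B,B'$ are the balls of radius $\sqrt d$ about two points at distance $r$, these points share a cell with probability $P_0(r)=|B\cap B'|/|B\cup B'|$.

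The intersection lies in a ball of radius $(d-r^2/4)_+^{1/2}$, so $P_0(r)\le(1-r^2/(4d))_+^{d/2}\le e^{-r^2/8}$. Let $v_d$ be the volume of the unit ball. Slicing parallel to the line of centers gives $|B\setminus B'|\le rv_{d-1}d^{(d-1)/2}$. Since $v_{d-1}\le\sqrt d\,v_d$, we obtain $1-P_0(r)\le2r$.

Take independent copies of this partition indexed by $i\in\mathbb Z$, and dilate the $i$-th copy by $2^it$. Let $\Pi_{2^{-k}t}$ be the common refinement of those with $i\ge-k$. Then $P(r)=\prod_{i\ge0}P_0(2^{-i}r)$, which satisfies \eqref{eq:P}. The cells are the fibers of a Borel map into $\mathbb N^{\mathbb N}$. Hence $\sum_A\sigma(A)^2$ is the $\sigma\otimes\sigma$ measure of the set of pairs that share a cell, and Fubini's theorem gives \eqref{eq:S}.
\end{proof}

\begin{lemma}\label{lem:domination}
For every $D>0$,
\begin{equation}\label{eq:block}
 \int_D^{2D}S_t(\sigma)\,t^{q-1}\,dt\le C\|\sigma\|^2 .
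\end{equation}
If $q<1$, the same bound holds for the integral over $(0,\infty)$.
\end{lemma}

\begin{proof}
Let $q<1$. By scaling, $\int_0^\infty(1-P(r/t))t^{q-1}\,dt=br^q$, where $b\le\int_0^\infty\min\{1,4/t\}t^{q-1}\,dt\le C$. Since $\sigma$ has mass zero, \eqref{eq:S} gives $\int_0^\infty S_t(\sigma)t^{q-1}\,dt=2b\|\sigma\|^2$. As $S_t\ge0$, both assertions follow.

Let $q=1$. The function $z\mapsto P(|z|)$ is radial, positive definite, and continuous at zero. By Bochner's theorem, $P(|z|)=\EE\cos(V\theta\cdot z)$, where $\theta$ is uniform on the sphere of radius $\sqrt d$ and $V\ge0$ is independent of $\theta$. From $\EE\theta_1^2=1$, $\EE\theta_1^4\le3$, and the Paley--Zygmund inequality, we have $\PP(|\theta_1|\ge1/2)\ge3/16$. Averaging $1-P(r)\le4r$ over $0<r<1/u$ therefore yields
\[
 \frac2u\ge\EE\Bigl[1-\frac{\sin(V\theta_1/u)}{V\theta_1/u}\Bigr]\ge c\,\PP(V\ge u),\qquad u>0 .
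\]
Put $\Phi(u)=\EE|\int e^{iu\theta\cdot x}\,d\sigma(x)|^2$, so that $\Phi(0)=0$ and $S_t(\sigma)=\EE\Phi(V/t)$. The identity $\int_0^\infty(1-\cos us)u^{-2}\,du=\pi|s|/2$ gives
\[
 \int_0^\infty\Phi(u)u^{-2}\,du=\pi\,\EE|\theta_1|\,\|\sigma\|^2\le\pi\|\sigma\|^2 .
\]
After the substitution $u=V/t$,
\[
 \int_D^{2D}S_t(\sigma)\,dt=\int_0^\infty\Phi(u)u^{-2}\,\EE\bigl[V\mathbf 1_{\{uD\le V\le2uD\}}\bigr]\,du .
\]
The last expectation is at most $2uD\,\PP(V\ge uD)\le C$.
\end{proof}

\subsection{Cells occupied by an optimal quantizer}
From now on we work with measures of mass $N$. Put $m=N\mu$ and fix any number $Q>N^2\bar e_N^{\,2}$. For each integer $M\in[N,2N)$, choose $Y_M\in(\R^d)^M$ with $N\|\rho_{Y_M}-\mu\|\le\sqrt Q$. Write $Y=Y_N$ and $\eta=N\rho_Y$, and translate so that $0$ is a point of $Y$. Thus
\begin{equation}\label{eq:eta}
 \|\eta-m\|^2\le Q .
\end{equation}
Let $n_t$ be the expected number of cells of $\Pi_t$ that meet $Y$. Define
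\[
 D=\max\{\diam Y,Q^{1/q}\},\qquad k_*=\lceil2q^{-1}\log_2N\rceil,\qquad I=[2^{-k_*}D,2D].
\]
The interval $I$ consists of at most $C\log N$ dyadic blocks, so Lemma~\ref{lem:domination} gives
\begin{equation}\label{eq:window}
 \int_IS_t(\sigma)\,t^{q-1}\,dt\le C\ell\|\sigma\|^2 .
\end{equation}

\begin{lemma}\label{lem:count}
We have
\begin{equation}
 D^q\le CQ,\qquad\int_In_t\,t^{q-1}\,dt\le C\ell Q,\qquad e_1\le CN\bar e_N .
\end{equation}
\end{lemma}

\begin{proof}
Set $\tau_M=M(\rho_Y-\rho_{Y_M})$, so that $\|\tau_M\|\le4\sqrt Q$. Suppose that a cell $A$ has $\eta(A)=j\in\{1,\dots,N-1\}$. Then $\tau_M(A)$ differs from $Mj/N$ by an integer. Consequently,
\[
 \frac1N\sum_{M=N}^{2N-1}\tau_M(A)^2\ge\frac1{\pi^2N}\sum_{M=N}^{2N-1}\sin^2\frac{\pi Mj}{N}=\frac1{2\pi^2}.
\]
If $Y$ meets more than one cell, every occupied cell is of this kind. Summing over cells and taking expectations gives
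\begin{equation}\label{eq:count}
 n_t-1\le\frac{2\pi^2}{N}\sum_{M=N}^{2N-1}S_t(\tau_M).
\end{equation}
If $D_0=\diam Y>0$, then \eqref{eq:P} shows that $n_t-1\ge1-e^{-1/32}$ on $[D_0,2D_0]$. Integrating \eqref{eq:count} over this interval with \eqref{eq:block} gives $D_0^q\le CQ$, and hence $D^q\le CQ$. Integrating it over $I$ with \eqref{eq:window} gives the second bound. Finally, \eqref{eq:k} implies
\[
 e_1\le\|\delta_0-\rho_Y\|+\|\rho_Y-\mu\|\le D^{q/2}+\sqrt Q/N\le C\sqrt Q,
\]
and $Q>N^2\bar e_N^{\,2}$ was arbitrary.
\end{proof}

\subsection{Transport and tail estimates}
Let $\omega$ be a nonnegative measure of mass $N$ with a finite $q$-th moment. Put
\begin{equation}
 H=\Lambda^2Q\ge Q,\qquad\beta(\omega)=\|\omega-\eta\|+\sqrt H .
\end{equation}
The next estimate needs no further information on $\omega$, because a deficit of $\omega$ relative to $\eta$ can occur only in a cell that meets $Y$.

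\begin{proposition}[Inverse inequality]\label{prop:inverse}
For every such $\omega$,
\begin{equation}\label{eq:inverse}
 \T_D(\omega,\eta)\le C\sqrt H\,\beta(\omega).
\end{equation}
\end{proposition}

\begin{proof}
Fix $s\in[D,2D]$, put $t_k=2^{-k}s$ for $0\le k\le k_*$, and take nested partitions $\Pi_{t_k}$. Let $b=5\sqrt L$. Call $x\in\R^d$ \emph{bad} if, for some such $k$, it shares a cell of $\Pi_{t_k}$ with a point of $Y$ at distance greater than $bt_k$. If $L=d$, there are no bad points. If $L=\log N$, then \eqref{eq:P} shows that a given $x$ is bad with probability at most $N(k_*+1)N^{-25/8}\le C/N$. In both cases, the expected $\omega$-mass of the bad points is at most $C$.

We build a coupling by going through the levels $k=k_*,\dots,0$. At level $k$, in each cell of $\Pi_{t_k}$ that meets $Y$, match as much as possible of the remaining mass of $\omega$ with the remaining mass of $\eta$. After level $0$, match what is left arbitrarily. Earlier levels remove equal amounts of the two measures from each cell of $\Pi_{t_k}$. Hence the mass still unmatched after level $k$ is
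\[
 u_k=\sum_{A\in\Pi_{t_k},\,\eta(A)>0}[\eta(A)-\omega(A)]_+ .
\]
By the Cauchy--Schwarz inequality, $\EE u_k\le(n_{t_k}S_{t_k}(\omega-\eta))^{1/2}$.

A pair whose first coordinate is bad costs at most $D^q$. Any other pair matched at level $k$ costs at most $(bt_k)^q$, and a pair left after level $0$ costs at most $D^q\le(2bt_0)^q$. Level $k_*$ contributes at most $N(bt_{k_*})^q\le CD^q$, because $2^{-qk_*}\le N^{-2}$. At most mass $u_k$ is matched at level $k-1$. Taking expectations, we obtain
\[
 \T_D(\omega,\eta)\le CD^q+\sum_{k=0}^{k_*}(2bt_k)^q\bigl(n_{t_k}S_{t_k}(\omega-\eta)\bigr)^{1/2}.
\]
Integrate against $ds/s$ over $[D,2D]$. The Cauchy--Schwarz inequality, \eqref{eq:window}, and Lemma~\ref{lem:count} give
\[
 \T_D(\omega,\eta)\le CQ+CL^{q/2}\int_I\bigl(n_tS_t(\omega-\eta)\bigr)^{1/2}t^{q-1}\,dt
 \le CQ+CL^{q/2}\ell\sqrt Q\,\|\omega-\eta\| .\qedhere
\]
\end{proof}

Above the scale $D$ we use Gaussian test functions in place of partitions, so that the factor $\Lambda$ is not paid a second time.

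\begin{lemma}\label{lem:tail}
Let $R\ge2D$ and $R^q\ge H$. Then
\begin{equation}\label{eq:tail}
 \int_R^\infty\omega(\{|x|>t\})^2\,t^{q-1}\,dt\le C\beta(\omega)^2 .
\end{equation}
If $\omega$ is supported in $\{|x|\le R\}$, then
\begin{equation}\label{eq:full}
 \T(\omega,\eta)\le CR^{q/2}\beta(\omega).
\end{equation}
\end{lemma}

\begin{proof}
For $t\ge2D$, let $\varphi(x)=1-e^{-|x|^2/t^2}$ and $\varphi_D=\min\{\varphi,1-e^{-D^2/t^2}\}$. The difference $\varphi-\varphi_D$ is nonnegative, vanishes on $Y$, and is at least $e^{-1/4}-e^{-1}$ on $\{|x|>t\}$. Moreover,
\[
 |\varphi_D(x)-\varphi_D(y)|\le2Dt^{-2}\min\{|x-y|,D\}\le2D^{2-q}t^{-2}\min\{|x-y|,D\}^q .
\]
Integrating $\varphi-\varphi_D$ against $\omega-\eta$ and using \eqref{eq:gauss}, we find
\begin{equation}\label{eq:point-tail}
 \omega(\{|x|>t\})\le C[\omega-\eta]_t+CD^{2-q}t^{-2}\T_D(\omega,\eta).
\end{equation}
The left-hand side of \eqref{eq:tail} is therefore at most $C\|\omega-\eta\|^2+CR^{-q}\T_D(\omega,\eta)^2$. Now apply \eqref{eq:inverse} and $R^q\ge H$.

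For $|y|\le D$, treating $|x|\le2D$ and $|x|>2D$ separately gives
\[
 |x-y|^q\le3\min\{|x-y|,D\}^q+\bigl[|x|^q-(2D)^q\bigr]_+ .
\]
If $\omega$ is supported in $\{|x|\le R\}$, it follows from \eqref{eq:point-tail}, \eqref{eq:gauss}, and the Cauchy--Schwarz inequality that
\[
 \T(\omega,\eta)\le3\T_D(\omega,\eta)+q\int_{2D}^R\omega(\{|x|>t\})t^{q-1}\,dt
 \le C\T_D(\omega,\eta)+CR^{q/2}\|\omega-\eta\| .
\]
Together with \eqref{eq:inverse}, this proves \eqref{eq:full}.
\end{proof}

The far tail of the target can have a large transport cost and a small energy. We remove it before transporting.

\begin{lemma}\label{lem:truncate}
There is $R_0\ge2D$, with $H\le R_0^q\le CH$, such that $m_{\rm out}=\mathbf 1_{\{|x|>R_0\}}m$ has mass $\varepsilon\le1/2$. The measure $m'=\frac{N}{N-\varepsilon}(m-m_{\rm out})$ has mass $N$ and satisfies
\begin{equation}
 m'\le2m,\qquad\|m-m'\|^2\le CH,\qquad\T(m',\eta)\le CH .
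\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:eta}, $\beta(m)\le2\sqrt H$. Take $R_0^q=C_1H$. For large $C_1$, Lemma~\ref{lem:count} allows us to use \eqref{eq:tail} with $R=R_0/2$. Restricting that integral to $[R_0/2,R_0]$ gives $\varepsilon^2R_0^q\le CH$, with $C$ independent of $C_1$. Thus $\varepsilon\le1/2$ if $C_1$ is large, and then $m'\le2m$.

We have $m-m'=m_{\rm out}-\varepsilon m'/N$. By \eqref{eq:k} and \eqref{eq:tail},
\[
 \|m_{\rm out}-\varepsilon\delta_0\|^2\le q\int_0^\infty m_{\rm out}(\{|x|>t\})^2t^{q-1}\,dt\le CH,
 \qquad\|m'/N-\delta_0\|^2\le R_0^q .
\]
Hence $\|m-m'\|^2\le CH$ and $\beta(m')\le C\sqrt H$. The last assertion is \eqref{eq:full} with $R=R_0$.
\end{proof}

\section{The dissipation inequality and long-time behavior}\label{sec:PL}
We keep the notation of Section~\ref{sec:inverse}.

\subsection{Proof of the inequality}
To use \eqref{eq:full} for an arbitrary configuration, we must know how far its particles can lie from the origin. A distant particle raises its own potential by twice the cost of jumping back, which gives the required confinement.

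\begin{proof}[Proof of Theorem~\ref{thm:PL}]
Set
\[
 \nu=N\rho_X,\qquad\sigma=\nu-m,\qquad F=K*\sigma=Nf_X,\qquad\beta=\|\sigma\|+\sqrt H .
\]
Then $\|\sigma\|^2=N^2E(X)$ and $\beta(\nu)\le2\beta$. Let $\psi(y)=N\max_i\zeta_i(X,y)$ and $G=\int\psi\,dm=N^2\G(X)$. By the definition of $\zeta_i$,
\begin{equation}\label{eq:stable}
 F(x_i)-F(y)\le|x_i-y|^q+\psi(y)\qquad\text{for all $i$ and all $y\in\R^d$}.
\end{equation}

\emph{Step 1: Confinement.}
Average \eqref{eq:stable} against the probability measure $m'/N$. Since $|\int F\,dm'/N-F(0)|\le2\|\sigma\|R_0^{q/2}$, Lemma~\ref{lem:truncate} gives
\begin{equation}\label{eq:upper}
 F(x_i)-F(0)\le|x_i|^q+R_0^q+2\|\sigma\|R_0^{q/2}+2G/N\le|x_i|^q+C\sqrt H\,\beta+G .
\end{equation}
On the other hand, $F(x_i)-F(0)=2\int k_q(x_i,y)\,d\sigma(y)$. Put $\phi=\min\{k_q(x_i,\cdot),D^q\}$. By \eqref{eq:k}, $\phi$ agrees with $k_q(x_i,\cdot)$ on $Y$, and $|\phi(y)-\phi(y')|\le\min\{|y-y'|,D\}^q$. The difference $k_q(x_i,\cdot)-\phi$ is nonnegative, and at the atom $x_i$ of $\nu$ it is at least $|x_i|^q-D^q$. Hence
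\[
 \int k_q(x_i,y)\,d(\nu-\eta)(y)\ge|x_i|^q-D^q-\T_D(\nu,\eta).
\]
By \eqref{eq:eta}, we also have $|\int k_q(x_i,y)\,d(\eta-m)(y)|\le|x_i|^{q/2}\sqrt Q$. Proposition~\ref{prop:inverse} now gives
\[
 F(x_i)-F(0)\ge2|x_i|^q-2|x_i|^{q/2}\sqrt Q-C\sqrt H\,\beta\ge\tfrac32|x_i|^q-C\sqrt H\,\beta .
\]
Comparing with \eqref{eq:upper}, we conclude that all particles lie in $\{|x|\le R\}$, where $R\ge R_0$ and
\begin{equation}\label{eq:R}
 R^q=C\bigl(\sqrt H\,\beta+G\bigr).
\end{equation}

\emph{Step 2: Closing the estimate.}
By \eqref{eq:full} and Lemma~\ref{lem:truncate},
\begin{equation}\label{eq:Tnu}
 \T(\nu,m')\le\T(\nu,\eta)+\T(\eta,m')\le CR^{q/2}\beta .
\end{equation}
Integrating \eqref{eq:stable} against couplings of $\nu$ and $m'$ gives $\int F\,d(\nu-m')\le\T(\nu,m')+2G$. Therefore
\[
 2\|\sigma\|^2=\int F\,d(\nu-m')+2\langle\sigma,m'-m\rangle\le CR^{q/2}\beta+2G .
\]
Since $H\le R^{q/2}\beta$, it follows that $\beta^2\le CR^{q/2}\beta+2G$. Young's inequality and \eqref{eq:R} give $\beta^2\le C(\sqrt H\,\beta+G)$, and a second application gives
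\begin{equation}\label{eq:beta}
 \beta^2\le C(H+G).
\end{equation}
Divide by $N^2$ and let $Q\downarrow N^2\bar e_N^{\,2}$.
\end{proof}

\subsection{Consequences for the dynamics}

\begin{proof}[Proof of Corollary~\ref{cor:dynamics}]
Let $C\ge1$ be a constant for which \eqref{eq:PL} holds. By \eqref{eq:step},
\[
 \EE\,E(X^{n+1})\le\Bigl(1-\frac1{CN}\Bigr)\EE\,E(X^n)+\frac{\Lambda^2\bar e_N^{\,2}}N .
\]
Iteration proves \eqref{eq:scheme}. If $E(X^0)\le N^2e_1^2$, then Lemma~\ref{lem:count} gives $E(X^0)\le CN^4\bar e_N^{\,2}$, which proves the rest of (i).

For (ii), define
\[
 \mathcal D_N(X)=\frac1N\sum_{i=1}^N\lambda(x_i)\int\zeta_i(X,y)^2\kappa(y-x_i)\,dy .
\]
The energy does not increase between jumps, and each jump lowers it by $\zeta_i/N$. The compensation formula therefore gives
\[
 \EE\int_0^\infty\mathcal D_N(X(t))\,dt\le\EE\,E(X(0))<\infty .
\]
Almost surely, there are thus times $t_n\to\infty$ with $\mathcal D_N(X(t_n))\to0$. By \eqref{eq:k}, $\|\rho_X-\delta_0\|^2\ge N^{-2}\max_i|x_i|^q$, so the continuous function $E$ has compact sublevel sets. Along a subsequence, $X(t_n)$ converges to some $X_*$.

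Each $\zeta_i$ is jointly continuous. After the substitution $y=x_i+z$, Fatou's lemma gives $\mathcal D_N(X_*)=0$. Since $\lambda>0$ and $\kappa$ has full support, $X_*$ is jump-stable. By monotonicity, $E(X(t))\to E(X_*)$, and Theorem~\ref{thm:PL} applies to $X_*$.
\end{proof}

The proof of \eqref{eq:scheme} is unchanged if other moves that do not increase the energy, such as transport steps, are made between the sampled jumps.

\begin{proof}[Proof of Corollary~\ref{cor:W}]
A coupling of $\rho_Z$ and $\mu$, with $Z\in(\R^d)^M$, gives a decomposition $\mu=M^{-1}\sum_j\mu_j$ into probability measures, where $\mu_j$ is matched with $z_j$. Draw $\xi_j\sim\mu_j$ independently. The vectors $\delta_{\xi_j}-\mu_j$ are independent and centered, so
\begin{equation}\label{eq:stratified}
 \EE\Bigl\|\sum_j(\delta_{\xi_j}-\mu_j)\Bigr\|^2=\sum_j\EE\|\delta_{\xi_j}-\mu_j\|^2\le\sum_j\EE|\xi_j-z_j|^q .
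\end{equation}
Thus $e_M^2\le w_M/M$, which gives the first inequality in \eqref{eq:two-sided}. To transport $m$ to $m'$, it suffices to move $m_{\rm out}$ to $\varepsilon m'/N$. Hence $\T(m,m')\le(\diam\supp\mu)^q$. The second inequality follows from $Nw_N\le\T(\eta,m')+\T(m',m)$ and Lemma~\ref{lem:truncate}, on letting $Q\downarrow N^2\bar e_N^{\,2}$.

Now let $\G(X)=0$. Then \eqref{eq:R}, \eqref{eq:Tnu}, and \eqref{eq:beta} give $\T(\nu,m')\le CH$. Take any $Z\in(\R^d)^N$ and any coupling of $N\rho_Z$ with $m$, and call its cost $W$. Since $\varepsilon\le1/2$, each $z_j$ is matched with mass at least $1/2$ in $\{|x|\le R_0\}$. Therefore $|z_j|^q\le R_0^q+2W$, and
\[
 \T(m,m')\le R_0^q+\int|x|^q\,dm_{\rm out}\le R_0^q+W+\varepsilon\max_j|z_j|^q\le2R_0^q+2W .
\]
Optimizing over $Z$, the coupling, and $Q$ gives $\T(\rho_X,\mu)\le C\Lambda^2N\bar e_N^{\,2}+2w_N\le C\Lambda^2\bar w_N$.
\end{proof}

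\section{Sharpness of the factor and of the exponent}\label{sec:sharp}

\subsection{The dimensional factor}
We use a separated subset of the sphere on which the energy is small in most directions. Such directions make it cheap to round weights to integers. They also allow a large energy to produce only a small potential.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Throughout the proof, $L$ is large in terms of $q$.

\emph{Step 1: The support.}
Let $d'=\lfloor L\rfloor$ and $n=\lfloor e^{d'/16}\rfloor$, so that $d'\le d$ and $N\ge n^{16}$. By Hoeffding's inequality, two independent normalized random sign vectors in $\R^{d'}$ have inner product larger than $1/2$ in absolute value with probability at most $2e^{-d'/8}$. Hence there are unit vectors $p_1,\dots,p_n\in\R^{d'}$ with $|p_i\cdot p_j|\le1/2$, and so $|p_i-p_j|\ge1$, for $i\ne j$. The binomial series gives
\[
 K(p_i-p_j)=-2^{q/2}+2A_{ij},\qquad A_{ij}=\sum_{k\ge1}b_k(p_i\cdot p_j)^k,
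\]
where $b_k\asymp k^{-1-q/2}$ and $\sum_kb_k\le1$. Identify a vector in $V=\{v\in\R^n:\sum_iv_i=0\}$ with the measure $\sum_iv_i\delta_{p_i}$. Then $\|v\|^2=v\cdot Av$ and $(K*v)(p_i)=2(Av)_i$.

Split $A=A_{\rm lo}+A_{\rm hi}$, where $A_{\rm lo}$ contains the degrees $k\le k_0=\lfloor\epsilon d'\rfloor$. Both matrices are positive semidefinite. For a sufficiently small absolute constant $\epsilon>0$,
\[
 \operatorname{rank}A_{\rm lo}\le\binom{d'+k_0}{k_0}\le n^{1/4},\qquad
 (A_{\rm hi})_{ii}=\tau:=\sum_{k>k_0}b_k\asymp L^{-q/2}.
\]
For $k\ge d'$, the off-diagonal entries in each row of $((p_i\cdot p_j)^k)_{i,j}$ have absolute sum at most $n2^{-k}\le1/2$. Thus every eigenvalue of $A$ is at least $cL^{-q/2}\ge1/n$.

\emph{Step 2: Every target on this set has good quantizers.}
Let $x\in[0,\infty)^n$ be $M$ times the vector of target weights. We round $x$ without changing its sum. Let $U$ be the current set of noninteger coordinates, and suppose that $|U|\ge4n^{1/4}$. The vectors of $V\cap\ker A_{\rm lo}$ supported in $U$ form a space of dimension at least $|U|/2$, on which the form $A$ has trace at most $\tau|U|$. This space therefore contains $v\ne0$ with $\|v\|^2\le2\tau|v|^2$. Move in direction $v$ or $-v$ until one more coordinate becomes an integer, choosing the direction at random so that the increment has mean zero.

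After at most $n$ steps we reach a vector $x'$ with fewer than $4n^{1/4}$ noninteger coordinates. No coordinate has left its initial integer interval. Martingale increments are orthogonal for both quadratic forms, so
\[
 \EE\|x'-x\|^2\le2\tau\,\EE|x'-x|^2\le2\tau n .
\]
Round the remaining coordinates up or down, preserving the sum. Since $|A_{ij}|\le1$, this last change has energy at most $16\sqrt n\le\tau n$. We conclude that $M^2e_M^2\le C\tau n$ for every $M$, and hence
\begin{equation}\label{eq:good}
 N^2\bar e_N^{\,2}\le C\tau n .
\end{equation}

\emph{Step 3: An absorbing configuration with large energy.}
Let $\mathsf P$ be the orthogonal projection onto $V$, and let $B=\mathsf PA|_V$. Choose an orthonormal basis $v_1,\dots,v_h$ of $V\cap\ker A_{\rm lo}$, so that $h\ge n/2$. The Cauchy--Schwarz inequality gives
\[
 \tr B^{-1}\ge\sum_{j=1}^h\frac1{v_j\cdot Bv_j}\ge\frac{h^2}{\tau n}\ge\frac n{4\tau}.
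\]
For $s\in\{-1,1\}^n$, put $\sigma=\frac14B^{-1}\mathsf Ps$. The average of $\|\sigma\|^2$ over $s$ is $\frac1{16}\tr B^{-1}$, so we can fix $s$ with $\|\sigma\|^2\ge n/(64\tau)$. By Step~1, $|\sigma_i|\le n^{3/2}$.

Distribute the $N$ particles of $X$ among the $p_i$, with at least $\lfloor N/n\rfloor\ge n^{3/2}$ at each point. Then $\mu=\rho_X-\sigma/N$ is a probability measure on $\{p_1,\dots,p_n\}$. Since $A\sigma-s/4$ is a constant vector,
\[
 N\bigl(f_X(p_i)-f_X(p_j)\bigr)=\tfrac12(s_i-s_j)\le|p_i-p_j|^q\qquad\text{for all }i,j .
\]
Thus $\G(X)=0$. Finally, $N^2E(X)\ge n/(64\tau)$, and \eqref{eq:good} gives $E(X)\ge c\tau^{-2}\bar e_N^{\,2}\ge cL^q\bar e_N^{\,2}$.
\end{proof}

\begin{remark}\label{rem:resonance}
One cannot replace $\bar e_N$ by $e_N$ in \eqref{eq:PL}, whatever the factor $\Lambda$. Let $N=2^{d-1}$, let $\mu$ be uniform on the odd vertices of $\{0,1\}^d$, and let $X$ list the even vertices. Then $e_N=0<E(X)$. At every vertex,
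\[
 N|f_X|=a_q\int_0^\infty\bigl(1-e^{-1/t^2}\bigr)^dt^{q-1}\,dt,
\]
which tends to zero as $d\to\infty$ by dominated convergence. Distinct vertices are at distance at least one, so $\G(X)=0$ for large $d$.
\end{remark}

\subsection{Trapping above the energy distance}
In the rest of the paper, constants may depend on $d$. Let $s_q=(d+q)/2$. The reproducing kernel Hilbert space of $k_q$ is, up to normalization, $\dot H^{s_q}(\R^d)$ modulo constants \cite[Lemma~2.1 and Remark~2.2]{RSW}. In particular, for $0<q<2$,
\begin{equation}\label{eq:dual}
 \Bigl|\int\varphi\,d\sigma\Bigr|\le C\|\varphi\|_{\dot H^{s_q}}\|\sigma\|,
 \qquad\|K*\sigma\|_{\dot H^{s_q}}\le C\|\sigma\| .
\end{equation}

The example consists of parallel segments at a small distance $\delta$. For $q>1$, rounding the number of particles on each segment costs energy of order $\delta^2$, whereas one particle crossing a gap faces a barrier of order $\delta^q$.

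\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
Put $\delta=N^{-(q-1)/2}$. For $j\in\{-1,0,1\}$, let $\gamma_j$ be the uniform probability measure on
\[
 \Gamma_j=\{(s,j\delta,0,\dots,0):0\le s\le1\},
\]
and let $\mu_0=\frac13\sum_j\gamma_j$. The target $\mu$ is the convolution of $\mu_0$ with the uniform law on a ball of radius $(\delta/N)^{2/q}$. It has a bounded, compactly supported density, and $N\|\mu-\mu_0\|\le\delta$.

\emph{Step 1: Energy estimates.}
Let $h(\varrho)=\int_0^1\!\int_0^1((s-s')^2+\varrho^2)^{q/2}\,ds\,ds'$. Concavity and Taylor's formula give
\[
 \Bigl|(u^2+\varrho^2)^{q/2}-|u|^q-\frac q2\varrho^2|u|^{q-2}\Bigr|\le C\min\{\varrho^2|u|^{q-2},\varrho^4|u|^{q-4}\}.
\]
Since $1<q<2$, integration yields $h(\varrho)=h(0)+b\varrho^2+O(\varrho^{1+q})$ with $b<\infty$. Therefore
\begin{equation}\label{eq:lines}
\begin{aligned}
 \|\gamma_{\pm1}-\gamma_0\|^2&=h(\delta)-h(0)\le C\delta^2,\\
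 \|\gamma_1-2\gamma_0+\gamma_{-1}\|^2&=4h(\delta)-h(2\delta)-3h(0)\le C\delta^{1+q}.
\end{aligned}
\end{equation}
Given integers $n_j\ge N/4$, divide $\Gamma_j$ into $n_j$ equal pieces and apply \eqref{eq:stratified}, which holds for all $0<q<2$. Since $n_j^{1-q}\le C\delta^2$, there is a configuration with $n_j$ points on $\Gamma_j$ whose counting measure $\nu$ satisfies
\begin{equation}\label{eq:discretize}
 \Bigl\|\nu-\sum_jn_j\gamma_j\Bigr\|\le C\delta .
\end{equation}
For $N\le M<2N$, choose $n_j$ with sum $M$ and $|n_j-M/3|\le1$. Then \eqref{eq:lines} and \eqref{eq:discretize} give
\begin{equation}\label{eq:bench}
 N\bar e_N\le C\delta .
\end{equation}

\emph{Step 2: A conserved particle count.}
For a small constant $c_0>0$, let
\[
 \Omega=\{X:N\|\rho_X-\mu\|\le c_0\delta^{q/2}\}.
\]
For large $N$, every $X\in\Omega$ satisfies $N\|\rho_X-\mu_0\|\le2c_0\delta^{q/2}$. Suppose that one of its particles is at distance greater than $\delta/4$ from all three segments. Test \eqref{eq:dual} with a nonnegative bump of radius $\delta/4$ that equals one at this particle. Its $\dot H^{s_q}$ norm is $C\delta^{-q/2}$, so $1\le Cc_0$, which is false for small $c_0$.

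All particles of a configuration in $\Omega$ thus lie in the closed $\delta/4$-neighborhoods of the segments. These three tubes are at mutual distance at least $\delta/2$. Let $N_0(X)$ be the number of particles in the middle tube. It is constant along continuous paths in $\Omega$. If two configurations in $\Omega$ differ by moving one particle from $x$ to $y$, then
\[
 |x-y|^{q/2}=\|\delta_x-\delta_y\|\le2c_0\delta^{q/2}.
\]
For small $c_0$, this forces $|x-y|<\delta/2$, so $N_0$ is again unchanged. Both evolutions have nonincreasing energy. Hence they preserve $\Omega$ and, on $\Omega$, the value of $N_0$.

\emph{Step 3: A count far from the optimum.}
For a small constant $c_1>0$, choose $a\in[c_1\delta^{-1/2},c_1\delta^{-1/2}+1]$ such that $n_{\pm1}=N/3-a$ is an integer, and put $n_0=N/3+2a$. For large $N$, these numbers are at least $N/4$. By \eqref{eq:lines} and \eqref{eq:discretize}, some configuration with these counts satisfies
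\[
 N\|\rho_X-\mu\|\le Ca\delta^{(1+q)/2}+C\delta<c_0\delta^{q/2},
\]
provided that $c_1$ is small and $N$ is large. The set $\Omega_*=\{X\in\Omega:N_0(X)=n_0\}$ is therefore compact, has nonempty interior, and is preserved by both evolutions. By Step~2, a minimizer of $E$ on $\Omega_*$ is jump-stable.

Choose a smooth $\varphi$ that equals one on the middle tube, is supported within distance $\delta/2$ of $\Gamma_0$, and satisfies $|D^k\varphi|\le C_k\delta^{-k}$. Its support has volume at most $C\delta^{d-1}$. Interpolation between integer Sobolev norms gives $\|\varphi\|_{\dot H^{s_q}}^2\le C\delta^{-1-q}$. For $X\in\Omega_*$, \eqref{eq:dual} then yields
\[
 2a=N\int\varphi\,d(\rho_X-\mu_0)\le C\delta^{-(1+q)/2}N\|\rho_X-\mu_0\| .
\]
Thus $N\|\rho_X-\mu\|\ge c\delta^{q/2}$ for large $N$. Since $\delta^{q/2-1}=N^{(q-1)(2-q)/4}$, comparison with \eqref{eq:bench} proves \eqref{eq:trap}.
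\end{proof}

\section{The mean-field limit at the Monte Carlo rate}\label{sec:MF}
Assume the hypotheses of Theorem~\ref{thm:MF}, and write
\[
 \vartheta_t=\rho_{X(t)}-\rho_t,\qquad g_t=K*\vartheta_t,\qquad
 a_{t,z}(x)=\lambda(x)[f_{\rho_t}(x)-f_{\rho_t}(x+z)]_+ .
\]
We use the following facts from \cite[Section~4.2]{DLRR}. The deterministic coefficient $a_{t,z}$ satisfies $\|a_{t,z}\|_{W^{1,\infty}}\le C_T|z|$ for a.e.\ $t\le T$. The particles can be coupled with independent processes $\bar X_i$ such that $\bar X_i(0)=X_i(0)$ and $\bar X_i(t)$ has law $\rho_t$ \cite[Lemma~4.6]{DLRR}. Put
\[
 Z_t=\frac1N\sum_{i=1}^N\bigl(1-e^{-|X_i(t)-\bar X_i(t)|}\bigr),\qquad
 \Psi(t)=\EE\bigl[\|\vartheta_t\|^2+Z_t^2\bigr].
\]
Then $\Psi$ is bounded on $[0,T]$, and
\begin{equation}\label{eq:imported}
 \Psi(t)\le\frac{C_T}N+C_T\int_0^t\Psi(s)\,ds
 +\int_0^t\!\!\int\EE\Bigl|\int a_{s,z}\bigl(g_s(\cdot+z)-g_s\bigr)\,d\vartheta_s\Bigr|\,\kappa(z)\,dz\,ds .
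\end{equation}
Indeed, add the energy identity of \cite[Lemma~4.4]{DLRR} to the coupling inequality of \cite[Lemma~4.7]{DLRR} with $\varepsilon=1/2$. Bound the commutator and quadratic terms as in the proof of \cite[Proposition~4.8]{DLRR}. For the jump term, use the monotonicity splitting in the proof of \cite[Lemma~4.5]{DLRR}, and leave its remainder unestimated. Taking expectations gives \eqref{eq:imported}, since $\Psi(0)\le C/N$.

The remainder cannot be bounded by the energy alone \cite[Proposition~B.4]{DLRR}. In that paper it is estimated by a supremum over all bounded Lipschitz functions, which produces the dimension-dependent rate. The test functions that actually occur are images of a Hilbert ball under a deterministic linear map, and this smaller class has sampling error of order $N^{-1/2}$.

\begin{lemma}\label{lem:split}
Let $a\in W^{1,\infty}(\R^d)$ and $z\in\R^d$. There are linear maps $\mathsf U:\dot H^{s_q}\to\dot H^{s_q}$ and $\mathsf V:\dot H^{s_q}\to W^{1,\infty}$, with norms at most $C\|a\|_{W^{1,\infty}}(1+|z|^{q/2})$, such that
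\[
 a\,\bigl(g(\cdot+z)-g\bigr)=\mathsf Ug+\mathsf Vg\qquad\text{for all }g\in\dot H^{s_q}.
\]
\end{lemma}

\begin{proof}
Let $u=g(\cdot+z)-g$. Choose a smooth $\chi$ that equals one on $\{|\xi|\le1\}$ and vanishes outside $\{|\xi|\le2\}$, and let $P_j$ be the Fourier multiplier with symbol $\chi(2^{-j}\xi)$. For $j\ge1$, put $u_j=(P_j-P_{j-1})u$ and $a_j=P_{j-3}a$. Define
\[
 \mathsf Ug=\sum_{j\ge1}a_ju_j,\qquad\mathsf Vg=aP_0u+\sum_{j\ge1}(a-a_j)u_j .
\]
To estimate these maps, assume that $\|a\|_{W^{1,\infty}}=\|g\|_{\dot H^{s_q}}=1$. Then $\|u\|_{\dot H^{s_q}}\le2$, and \eqref{eq:dual} gives $\|u\|_\infty\le C|z|^{q/2}$. By Bernstein's inequality and the Lipschitz bound on $a$,
\[
 \|u_j\|_\infty+2^{-j}\|\nabla u_j\|_\infty\le C2^{-jq/2},\qquad
 2^j\|a-a_j\|_\infty+\|\nabla(a-a_j)\|_\infty\le C .
\]
Both series converge uniformly, and $\mathsf Ug+\mathsf Vg=au$. The bound on $\mathsf V$ follows from $\|(a-a_j)u_j\|_{W^{1,\infty}}\le C2^{-jq/2}$ and $\|aP_0u\|_{W^{1,\infty}}\le C|z|^{q/2}$. The function $a_ju_j$ has Fourier support in $\{2^{j-2}\le|\xi|\le2^{j+2}\}$ and satisfies $\|a_ju_j\|_2\le C\|u_j\|_2$. Plancherel's theorem gives the bound on $\mathsf U$.
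\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:MF}]
Fix $s$ and $z$, and apply Lemma~\ref{lem:split} to $a_{s,z}$. The maps $\mathsf U,\mathsf V$ are deterministic, with norms at most $b(z)=C_T|z|(1+|z|^{q/2})$. The innermost integral in \eqref{eq:imported} equals
\[
 \int\mathsf Ug_s\,d\vartheta_s+\int\mathsf Vg_s\,d(\rho_{X(s)}-\rho_{\bar X(s)})+\int\mathsf Vg_s\,d(\rho_{\bar X(s)}-\rho_s).
\]
By \eqref{eq:dual}, the first two terms are at most $Cb(z)\|\vartheta_s\|^2$ and $Cb(z)\|\vartheta_s\|Z_s$ in absolute value.

The Riesz representation theorem gives a Lipschitz map $h:\R^d\to\dot H^{s_q}$, bounded by $Cb(z)$, such that $(\mathsf Vg)(x)=\langle g,h(x)\rangle_{\dot H^{s_q}}$. The third term is therefore at most $C\|\vartheta_s\|\,\Xi$ in absolute value, where
\[
 \Xi=\Bigl\|\frac1N\sum_{i=1}^N\bigl(h(\bar X_i(s))-\EE h(\bar X_i(s))\bigr)\Bigr\|_{\dot H^{s_q}} .
\]
Independence gives $\EE\,\Xi^2\le Cb(z)^2/N$. By the Cauchy--Schwarz inequality, the expectation in \eqref{eq:imported} is at most $Cb(z)(\Psi(s)+N^{-1})$. The function $b$ is $\kappa$-integrable, because $\kappa$ has a finite second moment. Hence $\Psi(t)\le C_T/N+C_T\int_0^t\Psi(s)\,ds$, and Gronwall's inequality completes the proof.
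\end{proof}

\section{Conclusions and further questions}\label{sec:conclusion}
For $q\le1$, jumps of single particles bring an equally weighted configuration to within logarithmic factors of $\bar e_N$, for every target and in every dimension. For $q>1$ and $d\ge2$, they need not do so, even when combined with transport. Three questions remain.

First, Theorems~\ref{thm:PL} and~\ref{thm:sharp}(i) determine the order of the best factor $\Lambda$ only for $q<1$. At $q=1$, they leave a gap of $\log N$. The loss occurs in \eqref{eq:window}, where each dyadic scale is estimated separately. We do not know whether it is necessary.

Second, the example in Theorem~\ref{thm:sharp}(i) is stable only against jumps into the support of the target. It does not exclude a dimension-free factor for configurations that are stable against jumps to all of $\R^d$, and hence for the particle flow. Corollary~\ref{cor:dynamics}(ii) also gives no rate in time. Such a rate must depend on how well the proposal $\kappa$ covers the target.

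Third, Theorem~\ref{thm:MF} is restricted to bounded time intervals. Its constant involves the regularity of the continuum velocity, for which the theory in \cite{DLRR} provides only finite-time bounds. Whether the Monte Carlo rate holds uniformly in time is not decided here.

\end{document}
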